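# THE PRICE OF UNTRUSTED GUIDANCE: TIGHT REFERENCE COMPLEXITY FOR NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner has $K$ inexpensive gradient surrogates and a costly unbiased reference gradient with variance at most $\sigma^2$. One unknown surrogate differs from the true gradient by a $\delta$-Lipschitz field. We determine how many references are needed to find an $\varepsilon$-stationary point of a nonconvex objective with initial gap $\Delta$. If the surrogates disagree by at most $D$, the answer is

$$\Theta\!\left(\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\Big(\frac{\delta\Delta}{\varepsilon^2}+\log K\Big)+\frac{B\log K}{\log B}\right),\qquad B=\min\{K,D/\varepsilon\}.$$

This holds for $\sigma>0$ whenever $\delta\Delta/\varepsilon^2$ and $D/\varepsilon$ exceed absolute constants, in the worst case over dimension and surrogate smoothness. A polynomial-time algorithm attains the bound. The cost of selection is therefore additive, but it can be linear in $K$ even though each reference evaluates every surrogate. Two further results examine the last term. If the surrogates are losses and references return exact loss values and exact gradients, the complexity becomes $\Theta(\delta\Delta/\varepsilon^2+\log K)$. If the objective belongs to a library of Lipschitz losses with weight decay, gradient references alone can avoid the last term, but doing so can require exponentially many surrogate evaluations in the dimension.

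## 1 Introduction

Simulators, auxiliary losses, synthetic data and cached gradients all suggest where an optimizer should move. They are useful to the extent that they replace expensive evaluations of the true gradient. When one surrogate is known to have curvature close to that of the objective, the number of expensive evaluations depends on the curvature mismatch instead of the objective's smoothness (Woodworth et al., 2023; Chayti & Karimireddy, 2024). Often, however, a learner has many candidates and does not know which to trust.

Shared Residual Audited Optimization (SRAO; Anonymous, 2027) addresses this situation by observing that one reference gradient scores an entire library of guidance rules. Given a query floor and an envelope on every rule's residual, it bounds the excess in estimation error plus query cost by a horizon-independent quantity that is logarithmic in $K$. Its optimization bound still contains the comparator's error and cost, so it leaves the motivating quantity undetermined. *How many references does optimization need when the useful guidance is unknown?*

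We answer this question up to constants for fixed guidance fields, one of which has a Lipschitz residual. The upper bound comes from Audited Consensus Descent (ACD), which follows one principle: **an error large enough to damage descent should be informative enough to pay for its detection**. ACD takes many inexpensive steps along a robust consensus of the library and audits few of them. It has no query floor, and its reference count depends on neither the dimension nor the smoothness of the objective.

The lower bound shows that the logarithmic price suggested by estimation does not carry over to optimization. A nonconvex objective can agree with nearly all rules at nearly all points, and undo the apparent progress inside thin regions where only the correct rule predicts a steep climb. Locating these regions can take $\Omega(K)$ references. The envelope that SRAO uses as a sufficient condition thus measures a real obstruction, and we identify its exact cost.

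Table 1 summarizes the results. All are theoretical, and their proofs are in Appendix A.

**Table 1: The price of a library depends on what a reference returns.** Here $S=\delta\Delta/\varepsilon^2$ and $m=1+\sigma^2/\varepsilon^2$. The theorems give the full conditions.

| Setting | References | Result |
|---|---|---|
| Noisy gradients, $\sigma>0$ | $\Theta\big(m(S+\log K)+B\log K/\log B\big)$ | Theorem 4.2 |
| Exact gradients and exact loss values | $\Theta(S+\log K)$ | Theorem 5.1 |
| Objective in a library with weight decay, unlimited guidance evaluations | $O(m\log K)$ | Theorem 5.2(a) |
| The same in dimension $d$, with $\sigma>0$ and $2^{o(d)}$ evaluations | $\Omega(K/d)$ | Theorem 5.2(b) |

## 2 Related Work

Woodworth et al. (2023) and Chayti & Karimireddy (2024) optimize with a surrogate whose similarity to the objective is given. With an exactly evaluated surrogate, the nonconvex reference count of the latter is $O(mS)$. Running it once for each rule multiplies this count by $K$. We are not aware of an earlier additive bound for selecting among untrusted surrogates in this nonconvex model. Dorn (2026) studies a different selection problem, in which predictions for a finite sum are exact except on a few unknown components. Gupta & Li (2026) study switching among oracles of different fidelity and cost.

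The term $mS$ is necessary by Carmon et al. (2020) and Arjevani et al. (2023). The closest precedent for our library lower bound is Chewi et al. (2023). They hide a rising interval from a gradient oracle in one dimension, and show that function values give an exponential improvement there. We chain hidden intervals across coordinates under a fixed envelope, and obtain the improvement from values for arbitrary libraries in every dimension. Appendix B credits the other ingredients.

## 3 ACD: Following and Auditing a Consensus

### 3.1 Guidance and references

Norms are Euclidean unless marked, and logarithms are natural. The objective $f:\mathbb R^d\to\mathbb R$ is differentiable with $f(0)-\inf f\le\Delta$. The library consists of $K\ge2$ fields $H_a:\mathbb R^d\to\mathbb R^d$, called *rules*. Each is $L$-Lipschitz and can be evaluated without using a reference. We assume the following.

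* **Similarity.** For an unknown index $*$, the field $\nabla f-H_*$ is $\delta$-Lipschitz, where $\delta>0$.
* **Envelope.** $\|H_a(x)-H_b(x)\|\le D$ for all $a,b,x$. The value $D=\infty$ is allowed.
* **References.** A query at $x$ returns $g(x)$. Conditional on the past, $\mathbb Eg(x)=\nabla f(x)$ and $\mathbb E\|g(x)-\nabla f(x)\|^2\le\sigma^2$.

A bound $V$ on every rule's squared residual, as in SRAO, implies the envelope with $D=2\sqrt V$. The learner knows the numerical parameters. It *succeeds* if, on every instance, its output satisfies $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$. Let $N^\star$ be the least number of references that permits success for every $d$ and every finite $L$. Throughout, $D\ge256\varepsilon$ and

$$S=\frac{\delta\Delta}{\varepsilon^2},\quad m=1+\frac{\sigma^2}{\varepsilon^2},\quad B=\min\Big\{K,\frac D\varepsilon\Big\},\quad \tau=2^{-10}\varepsilon,\quad s^2=2\sigma^2+\tau^2 .$$

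Given an anchor $z$ and a point $x$, rule $a$ predicts the gradient change $P_a=H_a(x)-H_a(z)$. A *probe* is $Y=g(x)-g(z)$, formed from two fresh references. If $\delta\|x-z\|\le\tau$, then conditional on the past,

$$\|\mathbb EY-P_*\|\le\tau,\qquad \mathbb E\|Y-P_*\|^2\le s^2. \tag{1}$$

ACD keeps a probability vector $w$ on the rules. A vector $c$ is a *center* if

$$\sum_a w_a\|c-P_a\|\le\min_{b:\,w_b>0}\sum_a w_a\|P_b-P_a\|+\tau. \tag{2}$$

The *medoid*, a prediction $P_b$ attaining the minimum, is a center.

### 3.2 Learning from a probe

ACD uses a probe in one of three ways.

**Comparison.** Let $\rho_{ab}=\|P_a-P_b\|$. Set $\kappa_{ab}=0$ if $\rho_{ab}\le4\tau$, and otherwise set

$$\kappa_{ab}=\operatorname{clip}_{[-1/2,\,1/2]}\frac{\langle P_a-P_b,\;Y-(P_a+P_b)/2\rangle}{12(\rho_{ab}^2+s^2)}.$$

The new weights are

$$w'_a=w_a\Big(1+\sum_b w_b\kappa_{ab}\Big). \tag{3}$$

They sum to one because $\kappa_{ab}=-\kappa_{ba}$.

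**Bet.** This operation is used when $D\le K\varepsilon$. Put $\gamma=B^{-1/2}$ and $R=64s/\sqrt\gamma$, and let $c$ be the medoid. A rule is *near* if $\|P_a-c\|\le R$ and *far* if $\|P_a-c\|>3R$. Let $U$ and $W$ be the total near and far weights. The point is *contested* if $U\le1-\gamma$.

At an uncontested point, put $\beta=1/(2\gamma)$ if $\|Y-c\|>2R$, and $\beta=-1/2$ otherwise. Multiply far weights by $1+U\beta$ and near weights by $1-W\beta$. This preserves total weight, and it gives a large reward to an isolated rule that turns out to be right.

**Duel.** This operation is used when $D>K\varepsilon$. Each rule begins the run with one credit. In a duel between two rules, the one whose prediction is closer to $Y$ gains half a credit and the other loses one, with ties broken arbitrarily. A rule whose credit becomes nonpositive is removed, and the remaining weights are normalized.

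Set $\Lambda=s^2/\tau^2+B/\log B$ if $D\le K\varepsilon$, and $\Lambda=s^2/\tau^2$ otherwise. Put

$$A=2^{22}\Lambda\log K,\qquad E=\lceil\delta\Delta/\tau^2\rceil .$$

Let $T$ be the least multiple of $E$ that is at least $\max\{A,(L+\delta)\Delta/\tau^2\}$, and put $\eta=\Delta/(\tau T)$.

**Algorithm 1** Audited Consensus Descent

Start with $x_1=0$ and uniform weights. Divide the steps into $E$ epochs of equal length. For $t=1,\dots,T$:

1. If an epoch begins, set $z=x_t$ and let $\hat g$ average $\lceil s^2/\tau^2\rceil$ references at $z$.
2. Compute all $P_a=H_a(x_t)-H_a(z)$. Each operation below uses a fresh probe at $(z,x_t)$.
3. If $D\le K\varepsilon$, perform comparisons until the point is uncontested. Otherwise, while two surviving predictions are more than $20s$ apart, let their rules duel.
4. Let $c_t$ be the current medoid and $v_t=\hat g+c_t$. Set $x_{t+1}=x_t-\eta v_t/\|v_t\|$, with no movement if $v_t=0$.
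5. With probability $A/T$, audit. If $D\le K\varepsilon$, a fair coin chooses a comparison or a bet. Otherwise perform a comparison.

Return a uniformly random member of $x_1,\dots,x_T$.

## 4 Theory

The analysis first relates the error of a center to what one probe teaches. Write $\Psi(u)=u^2/(u^2+s^2)$ and $c_0=2^{-14}$.

**Proposition 4.1 (Consensus error produces evidence).** *Suppose that $w_*>0$ and that $Y$ satisfies (1). Let $c$ be any center and $e=\|c-P_*\|$. The comparison (3) satisfies*

$$\mathbb E\log\frac{w'_*}{w_*}\;\ge\;\frac1{96}\sum_{b:\,\rho_{*b}>4\tau}w_b\Psi(\rho_{*b})\;\ge\;c_0\,\Psi(e)\,\mathbf 1\{e>32\tau\}. \tag{4}$$

*Proof idea.* Against every sufficiently different rival, the correct rule has a score whose mean exceeds its second moment. A wrong center forces a constant fraction of the weight to lie far from the correct prediction. See Appendix A.1. □

The gain is never negative, although the correct rule is biased and the noise has only two moments. Over a whole run, the expected gains sum to at most $\log K$.

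**Theorem 4.2 (Reference complexity of a guidance library).** *There is an absolute constant $S_0$ such that, for $K\ge2$, $\sigma>0$, $S\ge S_0$ and $256\varepsilon\le D\le\infty$,*

$$N^\star=\Theta\!\left(m(S+\log K)+\frac{B\log K}{\log B}\right), \tag{5}$$

*with absolute implied constants.*

*Algorithm 1, stopped at a reference budget $N$ of this order, attains the upper bound. It does so also for $\sigma=0$ and for every $S>0$. It evaluates each rule $O(N+L\Delta/\varepsilon^2)$ times and uses $O(K^2d)$ arithmetic operations per step or probe.*

*Proof idea.* A consensus error $e$ costs about $e$ in descent per unit of distance traveled. Comparisons charge moderate errors to the evidence budget $\log K$. A very large error costs at most $2D$ and earns order $\log B$ in a bet. When $D>K\varepsilon$, a total of $O(K)$ duels removes all large disagreements.

For the lower bound, about $\log K/\log B$ coordinates each hide a steep interval in one of order $B$ positions. A gate forces the learner to locate these intervals in sequence. See Appendices A.2 and A.3. □

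A learner told the correct rule needs $\Theta(mS)$ references. **The price of not knowing it does not grow with the length of the optimization.** For $D=O(\varepsilon)$, the additional term is $m\log K$. With no envelope it is $m\log K+K$, and no use of shared feedback can reduce its order. The lower bounds that depend on $K$ hold even when $\nabla f$ is exactly one of the rules and the noise is Gaussian. They use large $L$, which is the regime where guidance is most valuable.

## 5 When the Envelope Term Can Be Avoided

### 5.1 References that include the loss

A gradient describes one point, while a loss difference also records what happened between two points. This is enough to expose a hidden climb.

**Theorem 5.1 (Exact loss values restore a logarithmic price).** *Suppose that $H_a=\nabla h_a$ and that the functions $h_a$ can be evaluated.*

*(a) If a reference returns $(f(x),\nabla f(x))$ exactly, a deterministic algorithm succeeds with $N=O(S+\log K)$ references, even when $D=\infty$. It evaluates each rule $O(N(1+L/\delta))$ times. For $S\ge S_0$, every randomized algorithm needs $\Omega(S+\log K)$ references in the worst case.*

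*(b) Let $K\ge256$, and suppose that loss values are withheld or carry independent Gaussian noise of any fixed positive variance. Then $\Omega(B)$ references are necessary when $\sigma=0$, and $\Omega(B\log K/\log B)$ are necessary when $\sigma>0$.*

*Proof idea.* Build a descent path by repeatedly joining two shorter paths. At each join, either two references can remove a third of the library, or three large majorities share a rule. That rule certifies that the predicted decreases add up. See Appendix A.4. □

For bounded $S$, exact gradients and no envelope, **one exact scalar per reference reduces the complexity from $\Theta(K)$ to $\Theta(\log K)$**.

### 5.2 Weight decay and computation

The hard objectives for the envelope term are periodic. Weight decay excludes them and forces the consensus field to vanish somewhere. The difficulty then moves from acquiring references to deciding where to acquire them.

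**Theorem 5.2 (A gap between information and computation).** *Suppose that $H_a=\nabla h_a$, where $h_a(x)=\|x\|^2/2+u_a(x)$ and $\|\nabla u_a\|\le D_0$ for a known finite $D_0$. Suppose also that $f=h_*$ and that references return gradients only.*

*(a) There is an algorithm that succeeds with $O(m\log K)$ references and finitely many guidance evaluations.*

*(b) There are absolute constants $c_1,\varepsilon_1,d_1>0$ with the following property. For $d\ge d_1$, $\varepsilon\le\varepsilon_1$, $\sigma>0$ and every $K$, there are finite $L$ and $D_0$ for which any successful algorithm with at most $K/(10d)-1$ references needs at least $2^{c_1d}$ guidance and reference evaluations in total.*

*Proof idea.* At a zero of a continuous consensus field, either the true gradient is small or (4) gives a definite gain. Conversely, an arbitrary Lipschitz field can be disguised as the consensus of a library of gradients. A learner with few references must then solve a Brouwer problem. See Appendix A.5. □

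For example, take $\sigma=\varepsilon=\varepsilon_1$ and $d=\lceil\log^2K\rceil$. The construction has $L$ and $D_0$ polynomial in $K$. Here $O(\log K)$ references suffice in principle, but a learner with polynomially many guidance evaluations needs $\Omega(K/\log^2K)$.

## 6 Conclusion

When one guidance field has a Lipschitz residual, selecting it adds a term to the reference complexity that is independent of the length of the optimization. With noisy gradients, (5) gives this term up to constants and shows that its dependence on the envelope is unavoidable. Exact loss values with exact gradients remove that dependence.

The results concern fixed guidance fields and global similarity. They do not cover the history-dependent rules that SRAO permits, and the constants are not intended for practice. For exact gradients without loss values, our bounds on the envelope term are $\Omega(B)$ and $O(B\log K/\log B)$, and we leave that gap open.

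---

**Guide to the appendix.** Appendix A.1 analyzes the three operations, and Appendix A.2 combines them into the upper bound. Appendix A.3 proves the lower bounds of Theorems 4.2 and 5.1. Appendices A.4 and A.5 treat loss values and weight decay. Beyond textbook results, the proofs use only the two published lower bounds stated as Facts A.4 and A.8.

## A Mathematical Analysis

### A.1 Evidence from one probe

**Proof of Proposition 4.1.** Fix $b$ with $\rho=\rho_{*b}>4\tau$. Put

$$Z=\Big\langle\frac{P_*-P_b}{\rho},\,Y-P_*\Big\rangle+\frac\rho2,\qquad \alpha=\frac{\rho}{12(\rho^2+s^2)},$$

so that $\kappa_{*b}=\operatorname{clip}(\alpha Z)$. By (1),

$$\mathbb EZ\ge\rho/4,\qquad \mathbb EZ^2\le s^2+\rho\tau+\rho^2/4\le s^2+\rho^2.$$

For every real $u$, we have $\operatorname{clip}(u)\ge u-u^2/2$ and $\operatorname{clip}(u)^2\le u^2$. Hence

$$\mathbb E[\kappa_{*b}-\kappa_{*b}^2]\ge\frac{\alpha\rho}4-\frac32\alpha^2(\rho^2+s^2)=\frac{\Psi(\rho)}{96}.$$

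The variable $X=\sum_bw_b\kappa_{*b}$ lies in $[-1/2,1/2]$. Therefore

$$\log(1+X)\ge X-X^2\ge\sum_bw_b(\kappa_{*b}-\kappa_{*b}^2),$$

which proves the first inequality in (4).

Now suppose that $e>32\tau$, and let $\mu$ be the weight of the rules with $\rho_{*b}<e/8$. The difference $\|c-P_b\|-\rho_{*b}$ is at least $3e/4$ for these rules and at least $-e$ for the others. Thus (2) gives $e(7\mu/4-1)\le\tau$, so $\mu<3/5$. Weight at least $2/5$ consequently has $\rho_{*b}\ge e/8>4\tau$. The second inequality follows from $\Psi(e/8)\ge\Psi(e)/64$ and $2/(5\cdot96\cdot64)\ge c_0$. □

**Lemma A.1 (Contested points).** *Under (1), a comparison at a contested point has $\mathbb E\log(w'_*/w_*)\ge c_0\gamma$.*

*Proof.* We have $\gamma\le1/2$, $R/2>32\tau$ and $\Psi(R/2)\ge1/2$. If $e\ge R/2$, the last expression in (4) is at least $c_0/2$. Otherwise, every rule that is not near lies more than $R/2$ from $P_*$. These rules have weight at least $\gamma$, so the middle expression is at least $\gamma/192$. □

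**Lemma A.2 (Bets).** *Under (1), a bet at an uncontested point has $\mathbb E\log(w'_*/w_*)\ge0$. If $*$ is far, this expectation is at least $\frac18\log B$.*

*Proof.* Here $U>1-\gamma$ and $W<\gamma$, so every multiplier is at least $1/2$. Markov's inequality gives

$$\Pr(\|Y-P_*\|>R)\le s^2/R^2\le\gamma/8\le1/16.$$

If $*$ is neither near nor far, its weight does not change.

If $*$ is near, then $\|Y-c\|>2R$ implies $\|Y-P_*\|>R$. Use $\log(1+W/2)\ge W/4$ and $\log(1-W/(2\gamma))\ge-W/\gamma$. The expectation is at least $W(15/64-1/8)\ge0$.

If $*$ is far, then $\|Y-c\|\le2R$ implies $\|Y-P_*\|>R$. Also $1+U/(2\gamma)\ge(1+\gamma)/(2\gamma)\ge\gamma^{-1/2}$. The expectation is at least

$$\frac{15}{32}\log\frac1\gamma-\frac1{16}\log2\ge\frac14\log\frac1\gamma=\frac18\log B.\qquad\square$$

**Lemma A.3 (Duels).** *A run contains at most $3K$ duels. If every probe satisfies (1), rule $*$ is removed with probability at most $1/16$.*

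*Proof.* The total credit, including that of removed rules, starts at $K$ and falls by $1/2$ in each duel. No individual credit falls below $-1/2$. This proves the first claim.

To lose a duel, $*$ must have $\|Y-P_*\|\ge10s$. This has conditional probability at most $1/100$. Let $C$ be its credit. In each of its duels, $16^{-C}$ is multiplied by a factor with conditional mean at most $1/4+16/100<1$. Thus $16^{-C}$ is a nonnegative supermartingale starting at $1/16$. Removal requires it to reach $1$, and the maximal inequality completes the proof. □

### A.2 The upper bound in Theorem 4.2

An epoch travels at most $\eta T/E=\Delta/(\tau E)\le\tau/\delta$. Hence every probe satisfies (1).

**The evidence budget.** Let $\Phi=\log(1/w_*)$, frozen at its last finite value if $*$ is removed. It starts at $\log K$ and is nonnegative. Comparisons and bets decrease it in conditional expectation, and removing another rule decreases it pathwise. Telescope over the first $n$ operations and let $n\to\infty$. By monotone convergence,

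$$\mathbb E\sum_{\text{operations}}(\text{conditional expected decrease of }\Phi)\le\log K. \tag{6}$$

By Lemma A.1, step 3 performs at most $\sqrt B\log K/c_0$ comparisons in expectation over the whole run. In particular, its loops terminate almost surely.

Let $\mathcal E_t$ be the event that $*$ survives through step 3 of iteration $t$. On this event, put $e_t=\|c_t-P_*\|$. Let $I_t$ be the expected decrease of $\Phi$ in step 5, conditional on the preceding history and on an audit taking place. The audit coin is independent of that history, so (6) gives

$$\frac AT\sum_{t=1}^T\mathbb E[\mathbf 1_{\mathcal E_t}I_t]\le\log K. \tag{7}$$

**Charging error to evidence.** We claim that on $\mathcal E_t$,

$$e_t\le32\tau+2^{22}\tau\Lambda I_t. \tag{8}$$

Assume $e_t>32\tau$, and note that $e_t/\Psi(e_t)=e_t+s^2/e_t$. There are three cases.

* *$D\le K\varepsilon$ and $e_t\le3R$.* Since $\sqrt B\le B/\log B$,
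$$3R/\tau=192(s/\tau)B^{1/4}\le96(s^2/\tau^2+\sqrt B)\le96\Lambda.$$
Thus $e_t\le97\tau\Lambda\Psi(e_t)$. Proposition 4.1 and Lemma A.2 give $I_t\ge c_0\Psi(e_t)/2$.
* *$D\le K\varepsilon$ and $e_t>3R$.* The medoid is a prediction, so $e_t\le2D=2^{11}\tau B$. Rule $*$ is far, so $I_t\ge(\log B)/16$.
* *$D>K\varepsilon$.* The duels ensure $e_t\le20s$. Thus $e_t\le21\tau\Lambda\Psi(e_t)$, while $I_t\ge c_0\Psi(e_t)$.

Each case implies (8). By (7) and the definition of $A$,

$$\frac1T\sum_t\mathbb E[\mathbf 1_{\mathcal E_t}e_t]\le33\tau. \tag{9}$$

**Descent.** The gradient of $f$ is $(L+\delta)$-Lipschitz, and $(L+\delta)\eta\le\tau$. For any vectors $u,v$, with $v/\|v\|$ read as zero when $v=0$,

$$\langle u,v/\|v\|\rangle\ge\|u\|-2\|v-u\|.$$

Therefore

$$f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|+2\eta\|v_t-\nabla f(x_t)\|+\eta\tau/2.$$

Sum this inequality and use $\Delta/(\eta T)=\tau$. On every path,

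$$\frac1T\sum_t\|\nabla f(x_t)\|\le\frac{3\tau}2+\frac2T\sum_t\|v_t-\nabla f(x_t)\|.$$

On $\mathcal E_t$, similarity gives $\|v_t-\nabla f(x_t)\|\le\|\hat g-\nabla f(z)\|+e_t+\tau$. The anchor error has expectation at most $\tau$. Since $\mathcal E_T\subseteq\mathcal E_t$, equation (9) yields

$$\mathbb E\big[\mathbf 1_{\mathcal E_T}\|\nabla f(\hat x)\|\big]\le72\tau.$$

By Markov's inequality and Lemma A.3, the failure probability is at most $72/1024+1/16$.

**Counting references.** Anchors use $E\lceil s^2/\tau^2\rceil=O(m(1+S))$ references. Audits use $2A$ in expectation. Step 3 uses $O(\sqrt B\log K)$ in expectation when $D\le K\varepsilon$. Otherwise it uses at most $6K$, and in that case $K=B\log K/\log B$.

The expected total is therefore bounded by a quantity of order (5). Stopping at ten times this bound adds at most $1/10$ to the failure probability, which remains below $1/3$. Each rule is evaluated only at the $T$ iterates. Medoids and weight updates take $O(K^2d)$ operations. □

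### A.3 Lower bounds

**Fact A.4** (Carmon et al., 2020, Theorem 2; Arjevani et al., 2023, Theorem 3). *There are absolute constants $c,S_0>0$ such that the following holds for $S\ge S_0$, $\sigma\ge0$ and sufficiently large dimension. For every randomized algorithm with at most $cmS$ queries, there are an objective with $\delta$-Lipschitz gradient and gap at most $\Delta$, and an unbiased gradient oracle with variance at most $\sigma^2$, for which the output has gradient norm above $\varepsilon$ with probability at least $1/2$. The oracle may also return exact function values.*

This is the constant-probability form established in their proofs. Taking every $H_a=0$ gives $N^\star=\Omega(mS)$. It covers all terms of (5) when $K<256$, so assume from now on that $K\ge256$, and hence $B\ge256$.

In each construction below, the library is fixed and $f$ is a uniformly random member of it. Guidance evaluations then reveal nothing about which member was chosen. A library with fewer than $K$ rules is padded with duplicates.

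**The noise term.** In one dimension, let $f_a'$ equal $-2\varepsilon$ to the left of $(a-1)\theta$, equal $2\varepsilon$ to the right of $a\theta$, and be linear in between, for $a=1,\dots,K$. Take $\theta=\Delta/(2\varepsilon K)$. The gap is at most $\Delta$, the envelope is $4\varepsilon$, and the sets of $\varepsilon$-stationary points are disjoint.

Use Gaussian noise of variance $\sigma^2$. Relative to replies consisting of noise alone, an $n$-query transcript has Kullback–Leibler divergence at most $2n\varepsilon^2/\sigma^2$. Fano's inequality bounds the success probability by $(2n\varepsilon^2/\sigma^2+\log2)/\log K$. Success therefore requires

$$n\ge\frac{\sigma^2\log K}{4\varepsilon^2}. \tag{10}$$

**A chain of hidden intervals.** Fix integers $k\ge16$ and $J\ge1$. Let $\omega:\mathbb R\to[0,2]$ be smooth, compactly supported in $(0,1)$, and of integral one. Define a smooth $1$-periodic function $\phi$ by

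$$\phi(0)=0,\qquad \phi'(u)=-1+k\,\omega(ku)\quad(0\le u<1).$$

Then $|\phi|\le1$ and $|\phi'|\le2k-1$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1/4]$ and zero on $[1/2,\infty)$.

For a word $a\in\{0,\dots,k-1\}^J$, a point $x\in\mathbb R^J$ and a scale $0<\theta<1$, put

$$y_j=\frac{x_j}{\theta^j}-\frac{a_j}k,\qquad p_j=\phi'(y_j),\qquad q_j=\sum_{i<j}p_i^2,$$

$$F_a(x)=\sum_{j=1}^J\psi(q_j)\,\theta^j\phi(y_j),\qquad M_a(x)=\big(\psi(q_j)p_j\big)_{j=1}^J .$$

The $j$th *digit* of $x$ is $\lfloor k\operatorname{frac}(x_j/\theta^j)\rfloor$. If it differs from $a_j$, then $p_j=-1$. Let $\iota(x,a)$ be the first index at which such a mismatch occurs, or $J+1$ if there is none.

**Lemma A.5 (Geometry of the chain).** *Each $F_a$ has Lipschitz gradient. Uniformly in $a$ and $x$, we have $|F_a|\le J\theta$ and $\|\nabla F_a-M_a\|\le C_{k,J}\theta$, where $C_{k,J}$ does not depend on $\theta$. If $C_{k,J}\theta\le1/4$, then:*

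1. *$\|\nabla F_a\|\le2k$ everywhere.*
2. *$\|\nabla F_a(x)\|>1/4$ unless the digits of $x$ spell $a$.*
3. *$M_a(x)$ is determined by $x$ and $\iota=\iota(x,a)$.*
4. *$(F_a(x),\nabla F_a(x))$ is determined by $x$, $\iota$ and the symbol $a_{\min\{\iota,J\}}$.*

*Proof.* The function is smooth and periodic in every coordinate, so its Hessian is bounded. The bound on $|F_a|$ is immediate. Differentiation gives

$$\partial_iF_a-\psi(q_i)p_i=\sum_{j>i}2\theta^{j-i}\psi'(q_j)\,p_i\,\phi''(y_i)\,\phi(y_j),$$

which proves the bound on $\nabla F_a-M_a$.

Let $j\le J$ be the last index with $q_j<1/2$. Later coordinates of $M_a$ vanish, so $\|M_a\|^2\le q_j+p_j^2\le1/2+(2k-1)^2$. This implies part 1.

If a digit mismatches, then $q_{J+1}\ge1$. Let $j$ be the first index with $q_{j+1}>1/4$. Then $\psi(q_i)=1$ for all $i\le j$, so $\|M_a\|^2\ge q_{j+1}>1/4$. This implies part 2.

For $i<\iota$, the symbol $a_i$ is a digit of $x$. If $\iota\le J$, coordinate $\iota$ of $M_a$ is $-\psi(q_\iota)$, and later coordinates vanish because $q_{\iota+1}\ge1$. This proves part 3. By continuity, the terms of $F_a$ after index $\iota$ vanish on a neighborhood of $x$, which proves part 4. □

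**Lemma A.6 (Counting transcripts).** *Let $a$ be uniform. An algorithm makes $n$ queries, receives $\iota(x,a)$ for each query $x$, and outputs a point. The digits of its output spell $a$ with probability at most $\binom{n+J}{J}k^{-J}$. If each reply also contains $a_{\min\{\iota,J\}}$, the bound is $\binom{n+J}{J}k^{n-J}$.*

*Proof.* Fix the algorithm's randomness. Put $r_0=1$ and $r_t=\max\{r_{t-1},\iota(x_t,a)\}$. The sequence $r_1,\dots,r_n$ is nondecreasing in $\{1,\dots,J+1\}$, so it has at most $\binom{n+J}{J}$ possible values.

This sequence determines the transcript by induction. The earlier transcript determines $x_t$ and the first $r_{t-1}-1$ symbols of $a$. If $x_t$ mismatches that prefix, its reply is already known. Otherwise its reply is $r_t$.

Each transcript produces one output, which spells one word. The additional symbols multiply the number of transcripts by at most $k^n$. □

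Use the library $f_a=4\varepsilon F_a$. For small $\theta$, its gap is at most $\Delta$ and its envelope is at most $16k\varepsilon$. Every $\varepsilon$-stationary point of $f_a$ spells $a$.

**The logarithmic term.** Take $k=16$ and $J=\lfloor\log_{16}K\rfloor$. By part 4 of Lemma A.5, the second oracle of Lemma A.6 can simulate exact values and gradients. With $n\le2J/5$ references, the success probability is at most $2^{n+J}16^{n-J}\le2^{-J}\le1/2$. Hence $\Omega(\log K)$ references are necessary even with this feedback. Together with Fact A.4, this proves the lower bound in Theorem 5.1(a).

**The envelope term.** Take $k=\lfloor B/16\rfloor$ and $J=\lfloor\log K/\log k\rfloor$. Then $16k\varepsilon\le D$, $k^J\le K$ and $kJ\ge B\log K/(64\log B)$. Let $n\le kJ/12$.

Let the reference return $\nabla f_a(x)+\mathcal N(0,\sigma^2I/J)$. It may also return $f_a(x)+\mathcal N(0,\nu^2)$ for a fixed $\nu>0$. Compare this with an idealized reference that has the same noise but has means $4\varepsilon M_a(x)$ and $0$. The idealized reference can be simulated from $\iota(x,a)$. Under it, the success probability is at most

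$$\binom{n+J}{J}k^{-J}\le\Big(\frac{\mathrm e\,(1+n/J)}k\Big)^J\le\frac{\mathrm e}6<\frac12.$$

By the chain rule, the divergence between the real and idealized transcripts is at most

$$8n\varepsilon^2\theta^2\Big(\frac{JC_{k,J}^2}{\sigma^2}+\frac{J^2}{\nu^2}\Big),$$

where the second term is absent if values are withheld. Choose $\theta$ so that Pinsker's inequality bounds their total variation distance by $1/10$. This choice does not depend on the algorithm. The real success probability is then below $2/3$, so $\Omega(B\log K/\log B)$ references are necessary.

When $\sigma=0$, take $J=1$ instead. Then $\nabla F_a=M_a$ exactly, the gradient contributes no divergence, and the same argument gives $\Omega(B)$. This proves Theorem 5.1(b).

The maximum of the four lower bounds $mS$, $\sigma^2\varepsilon^{-2}\log K$, $\log K$ and $B\log K/\log B$ is at least a quarter of their sum. This completes the proof of Theorem 4.2. □

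### A.4 The upper bound with exact loss values

For a differentiable function $h$, write

$$\Gamma_h(x,y)=\nabla h(y)-\nabla h(x),\qquad Q_h(x,y)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle.$$

A subscript $a$ abbreviates $h_a$. Two functions are *$\lambda$-close on $(x,y)$* if their $\Gamma$ values differ by at most $\lambda\delta\|y-x\|$ and their $Q$ values differ by at most $\lambda\delta\|y-x\|^2/2$. Closeness parameters add under the triangle inequality. By similarity, $h_*$ is $1$-close to $f$ on every pair.

Maintain a set $\mathcal V$ of rules, initially the whole library. To *test* a pair, acquire references at both points and delete the rules that are not $1$-close to $f$ on it. Rule $*$ is never deleted. A *leader* for a pair is a rule in $\mathcal V$ that is $2$-close on that pair to more than two thirds of $\mathcal V$.

Suppose that more than two thirds of $\mathcal V$ survive a test. All survivors are $2$-close to $h_*$, so the pair had a leader. Moreover, every leader was $2$-close to some survivor, and is therefore $3$-close to $f$.

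**Lemma A.7 (Joining descent paths).** *Let $\ell_i=2^i\ell_0$, where $L\ell_0\le\varepsilon/2$. Given $x,v\in\mathbb R^d$ and $i\ge0$, one can use $O(2^i)$ evaluations of each rule and no references to find either a pair with no leader, or a point $y$ with $\|y-x\|\le\ell_i$ and a leader $b$ for $(x,y)$ satisfying one of*

$$\|v+\Gamma_b(x,y)\|\le\varepsilon/2+8\delta\ell_i, \tag{11}$$

$$\langle v,y-x\rangle+Q_b(x,y)\le-\varepsilon\ell_i/4+4\delta\ell_i^2. \tag{12}$$

*Proof.* We use induction on $i$, returning at once if any pair considered has no leader.

Let $i=0$. If $\|v\|\le\varepsilon/2$, take $y=x$, which satisfies (11). Otherwise take $y=x-\ell_0v/\|v\|$. Every rule has $Q_b(x,y)\le L\ell_0^2/2\le\varepsilon\ell_0/4$, so (12) holds.

Let $i\ge1$ and $\ell=\ell_{i-1}$. Apply level $i-1$ to $(x,v)$, obtaining $(y,b_1)$. If (11) holds, return this result. Otherwise put $v'=v+\Gamma_{b_1}(x,y)$ and apply level $i-1$ to $(y,v')$, obtaining $(y',b_2)$. Return $y'$ and a leader $b$ for $(x,y')$.

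Three sets that each contain more than two thirds of $\mathcal V$ intersect. Hence some rule $a$ is $2$-close to $b_1$ on $(x,y)$, to $b_2$ on $(y,y')$, and to $b$ on $(x,y')$. It satisfies the identities

$$\Gamma_a(x,y')=\Gamma_a(x,y)+\Gamma_a(y,y'),$$

$$Q_a(x,y')=Q_a(x,y)+Q_a(y,y')+\langle\Gamma_a(x,y),y'-y\rangle.$$

The first identity gives

$$\|v+\Gamma_b(x,y')\|\le\|v'+\Gamma_{b_2}(y,y')\|+8\delta\ell.$$

So if the second call satisfied (11), the result satisfies (11) at level $i$. Otherwise both calls satisfied (12), and the second identity gives

$$\begin{aligned}\langle v,y'-x\rangle+Q_b(x,y')&\le\big[\langle v,y-x\rangle+Q_{b_1}(x,y)\big]+\big[\langle v',y'-y\rangle+Q_{b_2}(y,y')\big]+(4+1+1+2)\delta\ell^2\\&\le-\varepsilon\ell/2+16\delta\ell^2 .\end{aligned}$$

This is (12) at level $i$. The recursion has $O(2^i)$ calls, each evaluating the rules at $O(1)$ points. □

**Proof of the upper bound in Theorem 5.1(a).** Put $r=\varepsilon/(44\delta)$. Choose the least $i\ge0$ for which $\ell_0=2^{-i}r$ satisfies $L\ell_0\le\varepsilon/2$. Then $2^i=O(1+L/\delta)$.

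Start at $x=0$. In each round, apply Lemma A.7 with $v=\nabla f(x)$ and test the resulting pair. If at most two thirds of $\mathcal V$ survive, remain at $x$. This happens at most $\log_{3/2}K$ times.

Otherwise the pair is $(x,y)$, and its leader $b$ is $3$-close to $f$. If (11) holds, then

$$\|\nabla f(y)\|\le\varepsilon/2+11\delta r\le\varepsilon,$$

and we output $y$. If (12) holds, then

$$f(y)-f(x)\le-\frac{\varepsilon r}4+\frac{11}2\delta r^2=-\frac{\varepsilon r}8,$$

and we move to $y$. There are at most $8\Delta/(\varepsilon r)=352S$ moves. Apart from the initial reference, each round uses at most two. □

### A.5 Weight decay

**Proof of Theorem 5.2(a).** Use the predictions $P_a=H_a(x)$ and the observation $Y=g(x)$. Condition (1) holds because $f=h_*$. Given weights $w$, let $c(x)$ minimize

$$c\mapsto\sum_aw_a\sqrt{\|c-H_a(x)\|^2+\tau^2/4}.$$

The minimizer is unique by strict convexity. It lies in the convex hull of the predictions and depends continuously on $x$. Comparing with each $P_b$ shows that it satisfies (2) with $\tau/2$ in place of $\tau$.

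The map $x\mapsto x-c(x)$ takes values in the ball of radius $D_0$. By Brouwer's theorem, $c(x)=0$ at some point of this ball. With $c=0$, the difference between the two sides of (2) is $3L$-Lipschitz in $x$. A search over a finite $\tau/(6L)$-net of the ball therefore finds a point at which $0$ is a center.

In each of $n$ rounds, find such a point $x_t$, acquire one reference and perform a comparison. The error of the center is $\|\nabla f(x_t)\|$. Summing (4) gives

$$c_0\Psi(\varepsilon)\sum_{t=1}^n\Pr(\|\nabla f(x_t)\|>\varepsilon)\le\log K.$$

Since $1/\Psi(\varepsilon)=O(m)$, a uniformly random $x_t$ succeeds for some $n=O(m\log K)$. □

**Fact A.8** (Babichenko, 2016, extending Hirsch et al., 1989, to randomized algorithms). *There are absolute constants $\lambda,\varepsilon_0,c_1>0$ such that the following holds for all large $d$. Suppose that, for every map $\Xi:[0,1]^d\to[0,1]^d$ that is $\lambda$-Lipschitz in the supremum norm, a randomized algorithm finds $x$ with $\|\Xi(x)-x\|_\infty\le\varepsilon_0$ with probability at least $1/2$. Then it makes at least $2^{c_1d}$ evaluations of $\Xi$ in the worst case.*

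**Proof of Theorem 5.2(b).** Put $\varepsilon_1=\varepsilon_0/2$ and

$$\theta=\min\Big\{\frac{\sigma}{20Kd\lambda},\ \frac{\varepsilon_0}{2\sqrt d\,\lambda}\Big\}.$$

Given $\Xi$, let $\Pi$ be the projection onto $[0,1]^d$ and put $F(x)=x-\Xi(\Pi x)$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that is compactly supported in $(0,1)$ and equal to one on $[1/(4K),1-1/(4K)]$, with $|\chi'|=O(K)$ and $|\chi''|=O(K^2)$.

For $a\in\{0,\dots,K-1\}$, tile $\mathbb R^d$ by the cubes $z+\theta[0,1)^d$ with $z\in\theta(\mathbb Z^d+(a/K)\mathbf 1)$. On each cube define

$$u_a(x)=-\langle\Xi(\Pi z),x-z\rangle\prod_{i=1}^d\chi\Big(\frac{x_i-z_i}\theta\Big).$$

These functions are smooth. Their values, gradients and Hessians have bounds polynomial in $d$, $K$ and $1/\theta$, independently of $\Xi$. One guidance evaluation requires one evaluation of $\Xi$.

Say that $x$ *exposes* $a$ if some $x_i/\theta-a/K$ is at distance less than $1/(2K)$ from an integer. Each coordinate exposes at most one index, so a point exposes at most $d$. If $x$ does not expose $a$, then $\nabla h_a(x)=x-\Xi(\Pi z)$, and

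$$\|\nabla h_a(x)-F(x)\|\le\sqrt d\,\lambda\theta. \tag{13}$$

Consider a successful algorithm with at most $n\le K/(10d)-1$ references and at most $n'$ evaluations in total. Simulate it for at most $n'$ evaluations, answering each reference query by $F(x)+\mathcal N(0,\sigma^2I/d)$. The simulation evaluates $\Xi$ at most $n'$ times and does not involve a choice of $a$. For an independent uniform $a$, its reference queries or its output expose $a$ with probability at most $d(n+1)/K\le1/10$.

Couple the simulation with a real run on $h_a$ under Gaussian noise of the same covariance. At a query that does not expose $a$, (13) bounds the total variation distance between the replies by $d\lambda\theta/\sigma$. Over all queries, the coupling fails in this way with probability at most $1/20$.

With probability at least $2/3-1/10-1/20>1/2$, the simulated output $x$ therefore does not expose $a$ and satisfies $\|\nabla h_a(x)\|\le\varepsilon$. By (13), $\|F(x)\|\le\varepsilon_0$. Since $\Xi(\Pi x)$ lies in the cube,

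$$\|\Pi x-\Xi(\Pi x)\|_\infty\le\|F(x)\|_\infty\le\varepsilon_0.$$

Fact A.8 now gives $n'\ge2^{c_1d}$. □

## B Related Work on the Techniques

The shared-reference setting and the idea of paying for learning with a gain in estimation come from SRAO. Correcting guidance at an anchor is the control variate of Johnson & Zhang (2013), as adapted to surrogates in the work cited in Section 2. The normalized-step inequality is standard, and a version appears in Cutkosky & Mehta (2020).

The comparison is a replicator update driven by bounded antisymmetric tests. Such tests are central to ρ-estimation (Baraud et al., 2017). The truncation follows the approach of Catoni (2012), and the center argument is the usual robustness property of geometric medians (Minsker, 2015). Proposition 4.1 combines these ingredients with a tolerance region, which prevents the correct rule's bias from accumulating over the run.

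An expression of the form $B\log K/\log B$ also arises in exact learning with membership queries, where $B$ is an extended teaching dimension (Hegedűs, 1995). Our separation of contested and uncontested points resembles that argument. Here the quantity arises from the ratio of gradient disagreement to target accuracy. Revealing coordinates in sequence is the chain method used by Carmon et al. (2020). Our gate acts on the accumulated squared gradient so that the envelope does not grow with the length of the chain.

The loss-value algorithm uses halving (Littlestone, 1988) and the intersecting-majorities argument familiar from self-correction (Blum et al., 1993). The library in Appendix A.5 is a smooth, approximate version of the phenomenon proved by Alberti (1991), that an arbitrary vector field agrees with a gradient outside a set of small measure.
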